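\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\bin}{\{0,1\}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\NC}{\mathrm{NC}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Error Correction by Locality:\\ Correcting Low-Entropy Additive Errors Sampled in $\NC^0$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An error distribution is \emph{$d$-local} if it is generated from independent fair coins by a sampler in which each output bit reads at most $d$ coins.
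We prove that, for all constants $d\ge4$ and $\epsilon>0$, every $d$-local distribution over $\bin^n$ of Shannon entropy at most $m$ can be corrected in polynomial time, with vanishing error probability, by a linear code of redundancy
\[
m^{s_d+\epsilon}\cdot\mathrm{polylog}\,n,\qquad s_d=\tfrac12\lceil 2(d-1)/3\rceil\approx d/3 .
\]
The wiring and the predicates of the sampler are arbitrary, and the number of flipped bits is unbounded.
The code is drawn at random without reference to the sampler, and the decoder is given the sampler.
Standard completion techniques give an exponent of about $d/2$.

In particular, rate $1-o(1)$ is achievable for all $4$-local errors of entropy $n^{1-\epsilon}$ and all $5$-local errors of entropy $n^{2/3-\epsilon}$.
If the XOR-AND generator has its conjectured stretch, then some $5$-local errors of entropy $n^{2/3+\epsilon}$ prevent the efficient transmission of even one bit.
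Under this assumption, the entropy exponent at which efficient correction becomes impossible is therefore determined for every locality up to five.
\end{abstract}

\section{Introduction}

Most error-correcting codes rely on a bound on the number of corrupted symbols.
This is true for worst-case channels, and also for the computationally-bounded channels of Lipton~\cite{Lip94} and of Guruswami and Smith~\cite{GS16}.
Information theory does not require such a bound.
If an additive error is drawn from a set of $2^m$ vectors, then slightly more than $m$ random parity checks identify it, whatever its weight is.
The difficulty is to find the error efficiently.

Yasunaga~\cite{Yas15} asked whether a simple error mechanism can take the place of a weight bound.
He showed that polynomial-time samplability is not enough.
Pseudorandom errors cannot be corrected efficiently, and relative to an oracle, neither can some errors whose support is easy to recognize.
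He proposed to study more restricted samplers, among them constant-depth circuits.

We consider constant-depth circuits of bounded fan-in, the class $\NC^0$.
In such a sampler, each error bit is determined by a constant number $d$ of random causes, while one cause may affect any number of positions.
The class is believed to contain pseudorandom generators of polynomial stretch~\cite{Gol00,MST06,AL18}, so the answer has to depend on both the locality and the entropy.
This leads to the following question.
\begin{quote}
\emph{How much entropy can an error of locality $d$ have before it becomes impossible to correct efficiently?}
\end{quote}
We give a decoder for all samplers of locality $d$ and entropy up to roughly $n^{3/d}$.
Its exponent is optimal for $d\le4$, and it is optimal for $d=5$ under a well-studied cryptographic assumption.

\subsection{The Setting}

A function $F:\bin^r\to\bin^n$ is \emph{$d$-local} if each output depends on at most $d$ inputs.
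Different outputs may use different predicates, and nothing is assumed about which inputs they read.
The channel draws a uniform \emph{seed} $x\in\bin^r$ and adds $z=F(x)$ to the codeword modulo $2$.
We call the distribution $Z$ of $z$ a \emph{$d$-local error}, and write $m\ge1$ for an upper bound on its Shannon entropy.
The seed length $r$ is not restricted.

As in~\cite{Yas15}, the channel sees neither the code nor the codeword, and the decoder knows $F$ but not $x$.
Our encoder needs only $n$, $d$, $m$, and the accuracy parameters.
The \emph{redundancy} of a linear code is $n$ minus its dimension.

\subsection{Main Results}

For $d\ge4$, let
\[
s_d=\frac12\left\lceil\frac{2(d-1)}{3}\right\rceil .
\]
Thus $s_4=1$, $s_5=3/2$, $s_6=s_7=2$, and $s_d\le d/3$ for all $d$.

\paragraph{Correcting local errors.}
For all constants $d\ge4$ and $\epsilon>0$, we give a random linear code of redundancy $m^{s_d+\epsilon}\cdot\mathrm{polylog}\,n$ with a polynomial-time decoder.
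For each $d$-local error of entropy at most $m$, the decoder fails with probability at most $1/n$ over the code and the seed (Theorem~\ref{thm:main}).
The degree of the polynomial depends on $d$ and $\epsilon$.
No computational assumption is used.
For locality four, the redundancy is $m^{1+\epsilon}\cdot\mathrm{polylog}\,n$, and even an unbounded decoder needs about $m$.

\paragraph{Predicting local functions.}
The code is obtained from a statement about $\NC^0$ itself (Theorem~\ref{thm:predict}).
Let $F$ be any $d$-local function with $r$ inputs, evaluated on a uniform seed.
From $r^{s_d+\epsilon}\cdot\mathrm{polylog}\,n$ randomly chosen outputs, one can compute almost all the other outputs in polynomial time, with high probability.
As a consequence, the pseudoentropy of a $d$-local distribution is at most about $m^{s_d}$ (Corollary~\ref{cor:pseudo}).

\paragraph{Limitations.}
If the $5$-local XOR-AND generator is secure up to its conjectured stretch, then $s_5=3/2$ cannot be lowered.
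Four is then the largest locality for which entropy $n^{1-\epsilon}$ always permits efficient correction.
The restriction to fair coins also matters.
If sparse parity with noise is hard, then the result for locality four fails for seeds with independent but strongly biased bits.
These limitations follow quickly from the assumptions (Section~\ref{sec:negative}).

Table~\ref{tb:result} lists the results in terms of the rate.

\begin{table}[ht]
\centering
\caption{Efficient correctability of local errors, for any constant $\epsilon>0$}\label{tb:result}
\smallskip
\begin{tabular}{lllll}
\hline\hline
\textbf{Locality} & \textbf{Entropy} & \textbf{Correctability} & \textbf{Assumption} & \textbf{Reference}\\ \hline\hline
$\le 4$ & $n^{1-\epsilon}$ & every $Z$, at rate $1-o(1)$ & None & Corollary~\ref{cor:rate}\\
$5$ & $n^{2/3-\epsilon}$ & every $Z$, at rate $1-o(1)$ & None & Corollary~\ref{cor:rate}\\
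$d\ge4$ & $n^{1/s_d-\epsilon}$ & every $Z$, at rate $1-o(1)$ & None & Corollary~\ref{cor:rate}\\ \hline
$4$ & $(1/2+o(1))n$ & some $Z$, at no rate & XOR-AND & Proposition~\ref{prop:xorand}\\
$5$ & $n^{2/3+\epsilon}$ & some $Z$, at no rate & XOR-AND & Proposition~\ref{prop:xorand}\\
$4$, biased coins & $n^{1-\Omega(1)}$ & some $Z$, at no rate & Sparse parity & Proposition~\ref{prop:biased}\\ \hline\hline
\end{tabular}
\end{table}

\subsection{Related Work}

Yasunaga~\cite{Yas15} gave efficient codes for flat errors of logarithmic entropy and for errors that form a linear subspace.
Guruswami, Nakkiran, and Sudan~\cite{GNS18} treated mixing hidden Markov errors.
Bauwens and Zimand~\cite{BZ20} constructed codes whose encoder does not know the set of possible errors, but their decoder is inefficient in general.
Efficient compression of samplable sources was studied in~\cite{TVZ05}.

The closest results on arbitrary local functions concern \emph{distinguishing} the output from a uniform string.
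Cryan and Miltersen~\cite{CM01} gave a distinguisher for locality three.
Mossel, Shpilka, and Trevisan~\cite{MST06} gave one for locality four with $n\ge24r$ outputs, and one for locality $d$ with $n\ge C2^dr^{\lceil d/2\rceil}$ outputs.
Refutation and range avoidance algorithms for arbitrary wirings also work at exponents close to $d/2$~\cite{GKM22,GLY25}.
A distinguisher needs only one deviation from uniformity, whereas a decoder has to determine every error bit.
For \emph{predicting} the outputs of an arbitrary local function, linearization gives the exponent $d$, and max-norm matrix completion~\cite{SS05} gives $\lceil d/2\rceil$; see~\cite{BM16} for tensors of odd order.
For locality four these methods need about $r^2$ outputs.
We know of no earlier predictor for arbitrary local functions with an exponent below $d/2-O(1)$.

More is known when one predicate is applied along a \emph{random} wiring, as proposed by Goldreich~\cite{Gol00}.
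A correlation with a parity of $k$ inputs can then be exploited from about $r^{k/2}$ outputs~\cite{BQ12,FPV15}.
By Siegenthaler's inequality~\cite{Sie84}, a balanced nonlinear predicate with no such correlation has algebraic degree at most $d-k-1$.
The exponent $d/3$ is thus a known barrier in the design of such generators; see~\cite{AL18,DMR23}.
Our proof follows the same trade-off.
Its contribution is to reach this exponent for every wiring, where the noise in the correlations is highly dependent and the seed need not be identifiable.
The algorithm of~\cite{GHKM23} for planted constraint satisfaction allows an arbitrary wiring, but requires fresh random negations in each constraint.
In our setting the only randomness in the instance is the seed.

We use several known techniques.
The search for cycles without repeated variables adapts a Cauchy--Schwarz argument of Janzer~\cite{Jan23}, with degree weights as in~\cite{JS24,KLLT24}.
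Our checks are analogues of the short even covers of~\cite{NV08,GKM22}, and we handle odd degrees by the usual pairing of constraints~\cite{FGK05}.
We also use the sampling lemma of~\cite{Cla95,GW01} and the closure algorithm of~\cite{HSW92}.

\subsection{Organization}

Section~\ref{sec:pre} contains definitions and two general lemmas.
In Section~\ref{sec:checks}, we find short correlated sequences in any large family of outputs.
Section~\ref{sec:predict} builds the predictor, and Section~\ref{sec:code} turns it into a code.
The limitations are proved in Section~\ref{sec:negative}.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$.
Logarithms are binary, $U_r$ is uniform over $\bin^r$, and $\Ent$ denotes Shannon entropy.
A \emph{$p$-random} subset contains each element independently with probability $p$.
Constants, including those in $O(\cdot)$, may depend on $d$ and $\epsilon$.
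For $g:\bin^d\to\R$ and $S\subseteq[d]$, let $\chi_S(y)=(-1)^{\sum_{i\in S}y_i}$ and $\hat g(S)=\Exp_y[g(y)\chi_S(y)]$.
We call $\hat g(S)$ a Fourier coefficient of \emph{degree} $|S|$.

\begin{definition}
A code $(\Enc,\Dec)$ \emph{corrects $Z$ with error probability $\delta$} if $\Pr_{z\sim Z}[\Dec(\Enc(a)+z)\ne a]\le\delta$ for every message $a$.
\end{definition}

For a linear code with parity-check matrix $H$, the received word determines the syndrome $zH^T$.
It therefore suffices to recover $z$ from $zH^T$.
We use the following property of binary BCH codes~\cite{MS77}.
For all $n$ and $K$, there is an explicit matrix $H_K$ with $n$ columns and at most $K\lceil\log(n+1)\rceil$ rows such that every $v$ of weight at most $K$ can be recovered from $vH_K^T$ in polynomial time.

A \emph{$d$-tuple} is a sequence $e=(e(1),\dots,e(d))$ of distinct elements of $[r]$, which we call \emph{variables}.
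We put $x_e=(x_{e(1)},\dots,x_{e(d)})$.
A $d$-local function is given by $d$-tuples $e_1,\dots,e_n$ and predicates $f_1,\dots,f_n:\bin^d\to\bin$, with $F(x)_j=f_j(x_{e_j})$.
A predicate may ignore some of its arguments.

First, we show that the entropy controls the seed length.

\begin{lemma}\label{lem:entropy}
A $d$-local function $F$ depends on at most $d2^{d+1}\Ent(F(U_r))$ of its inputs.
\end{lemma}
\begin{proof}
Suppose that $F$ depends on $r_0$ inputs.
For each such input $v$, fix an output $o(v)$ that depends on it.
Let $U$ be a $(1/d)$-random set of inputs, and let $V$ consist of those $v\in U$ for which $o(v)$ is defined and reads no other input in $U$.
Then $\Exp|V|\ge(r_0/d)(1-1/d)^{d-1}\ge r_0/(4d)$.
Fix $U$ with $|V|\ge r_0/(4d)$.
Given the inputs outside $U$, the outputs $o(v)$, $v\in V$, are functions of distinct independent bits.
Each of these functions is nonconstant with probability at least $2^{1-d}$.
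Hence $\Ent(F(U_r))\ge2^{1-d}|V|$.
\end{proof}

After deleting the unused inputs and adding $d$ dummy inputs for padding, we may assume that $r\le d2^{d+1}m+d$ and $r\le dn+d$.

Next is the form of the sampling lemma~\cite{Cla95,GW01} that we need.
Consider a relation ``$R$ supports $j$'' between subsets and elements of a finite set $E$.
It is \emph{monotone} if it is preserved when $R$ is enlarged.

\begin{lemma}\label{lem:sampling}
Suppose that the relation is monotone, and that every $R\subseteq E$ has at most $N$ elements $j$ that are not supported by $R\setminus\{j\}$.
Let $\lambda\ge1$ be an integer, and let $R\subseteq E$ be $p$-random.
With probability at least $1-2^{-\lambda}$, all but at most $2N\lambda/p$ elements $j\in E$ are supported by $R\setminus\{j\}$.
\end{lemma}
\begin{proof}
Let $R'$ be $(p/\lambda)$-random, and let $X$ be the number of $j\in E$ not supported by $R'\setminus\{j\}$.
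Whether $j$ is counted by $X$ is independent of the event $j\in R'$.
Thus $(p/\lambda)\Exp X\le N$, and $X\le2N\lambda/p$ with probability at least $1/2$.
The set $R$ can be coupled to contain $\lambda$ independent copies of $R'$.
By monotonicity, it is enough that one copy succeeds.
\end{proof}

\section{Checks among Local Outputs}\label{sec:checks}

Fix $g:\bin^d\to\R$ and a family $(e_j)_{j\in E}$ of $d$-tuples.
The following notion plays the role of a short parity check.

\begin{definition}
A \emph{check for $j\in E$} is a sequence $(j_1,\dots,j_l)$ of indices, all different from $j$, such that
\[
\Exp_{x\sim U_r}\Big[g(x_{e_j})\prod_{t=1}^{l}g(x_{e_{j_t}})\Big]\ne0 .
\]
Its \emph{length} is $l$.
Its \emph{outer variables} are the variables of $e_{j_1},\dots,e_{j_l}$ that are not in $e_j$.
\end{definition}

We show that if $g$ has a nonzero Fourier coefficient of degree at most $k$, then every family of about $r^{k/2}$ tuples contains a check of constant length.
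An even cover for the corresponding parities is not sufficient, since other Fourier coefficients could cancel its contribution.
We look for cycles whose intersection pattern makes the expectation a sum of even powers.

\subsection{Cycles}

Two tuples \emph{agree on} $A\subseteq[d]$ if they have the same $i$-th entry for every $i\in A$.
The equivalence classes of this relation in a set of tuples are its \emph{$A$-classes}.

\begin{definition}
Let $A,B\subseteq[d]$ and $\ell\ge2$.
An \emph{$(A,B)$-cycle} is a sequence of distinct $d$-tuples $e^1,\dots,e^{2\ell}$, indexed modulo $2\ell$, with two properties.
First, $e^t$ and $e^{t+1}$ agree on $A$ for odd $t$ and on $B$ for even $t$.
Second, every equality $e^t(i)=e^{t'}(i')$ follows from these prescribed agreements by transitivity.
\end{definition}

\begin{lemma}\label{lem:positive}
If $\hat g(S)\ne0$ for some $S\subseteq A\cup B$, then $\Exp_x\prod_{t=1}^{2\ell}g(x_{e^t})>0$ for every $(A,B)$-cycle.
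\end{lemma}
\begin{proof}
A variable in a coordinate of $A\cap B$ occurs in every tuple of the cycle.
A variable in a coordinate of $A\setminus B$ or $B\setminus A$ occurs in exactly two consecutive tuples.
Every other variable occurs once.
Let $G_y(a,b)$ be the mean of $g$ given that the coordinates in $A\cap B$, $A\setminus B$, and $B\setminus A$ take the values $y$, $a$, and $b$.
Viewing $G_y$ as a matrix, we have
\[
\Exp_x\prod_{t=1}^{2\ell}g(x_{e^t})=2^{-\ell(|A\setminus B|+|B\setminus A|)}\,\Exp_y\,\tr\big((G_y^TG_y)^\ell\big).
\]
Every trace is nonnegative.
Since $\hat g(S)\neq0$, some $G_y$ is nonzero, and its trace is positive.
\end{proof}

In an arbitrary wiring, some entries of a tuple may nearly determine others.
The next lemma moves such entries into $A$ and $B$.

\begin{lemma}\label{lem:regular}
Let $A_0,B_0\subseteq[d]$ and $\Delta\ge8d$.
Let $E$ be a nonempty set of $d$-tuples with at most $|E|/(2\Delta^{2d+1})$ $A_0$-classes and at most that many $B_0$-classes.
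Then there are $A\supseteq A_0$, $B\supseteq B_0$, and a nonempty $E'\subseteq E$ with the following property.
For $P\in\{A,B\}$, every $P$-class of $E'$ has at least two members, and for every $i\notin P$ and $v\in[r]$, at most a $4/\Delta$ fraction of its members have $i$-th entry $v$.
\end{lemma}
\begin{proof}
Call $(E^*,A,B)$ \emph{dense} if $\emptyset\ne E^*\subseteq E$, $A\supseteq A_0$, $B\supseteq B_0$, and all $A$-classes and $B$-classes of $E^*$ have size at least $\Delta^{2d+1-|A|-|B|}$.
Repeatedly deleting from $E$ an $A_0$-class or a $B_0$-class of size less than $\Delta^{2d+1}$ removes fewer than $|E|$ tuples.
So a dense triple exists.
Choose one with $|A|+|B|$ maximal, and put $D=\Delta^{2d+1-|A|-|B|}\ge\Delta$.
The set $E^*$ has at most $|E^*|/D$ classes of each kind.

Fix $i\notin A$.
In a copy of $E^*$, repeatedly delete an $(A\cup\{i\})$-class or a $B$-class whose current size is less than $D/\Delta$.
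By maximality, this process deletes everything.
Mark the tuples that were deleted as members of a $B$-class.
At most $(|E^*|/D)(D/\Delta)=|E^*|/\Delta$ tuples are marked.
The unmarked members of any $(A\cup\{i\})$-class were deleted in a single step, so there are fewer than $D/\Delta$ of them.

Do this for every $i\notin A$, and symmetrically for every $i\notin B$.
At most $2d|E^*|/\Delta\le|E^*|/2$ tuples are marked in total.
Discard them, and then repeatedly delete $A$-classes and $B$-classes of size less than $D/4$.
The last step removes fewer than $|E^*|/2$ tuples, so a nonempty set $E'$ remains.
Its $P$-classes have size at least $D/4\ge2$, and its $(P\cup\{i\})$-classes have size less than $D/\Delta$ for $i\notin P$.
\end{proof}

We now find a cycle by the method of~\cite{Jan23,JS24,KLLT24}.

\begin{lemma}\label{lem:cycle}
For every $d$ and $\epsilon>0$, there are constants $\ell$ and $c$ such that the following holds.
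If a nonempty set $E$ of $d$-tuples has at most $|E|/(cr^\epsilon)$ $A_0$-classes and at most that many $B_0$-classes, then it contains an $(A,B)$-cycle of length $2\ell$ for some $A\supseteq A_0$ and $B\supseteq B_0$.
\end{lemma}
\begin{proof}
Take an integer $\ell\ge\max\{2,d(2d+1)/\epsilon\}$, and let $\Delta=65d^2\ell^3(2r^d)^{1/\ell}$.
Then $2\Delta^{2d+1}\le cr^\epsilon$ for a constant $c$.
Let $E',A,B$ be given by Lemma~\ref{lem:regular}.
Form a bipartite multigraph whose two sides are the $A$-classes and the $B$-classes of $E'$.
Each tuple is an edge joining its two classes.
The number of vertices is $V\le2r^d$.

Give an edge between $v$ and $v'$ the weight $(\deg v\deg v')^{-1/2}$, and give a walk the product of the weights of its edges.
Let $M$ be the weighted adjacency matrix, and put $\tau_i=\tr(M^{2i})$.
The matrix $M$ is symmetric and has eigenvalue $1$, so $\tau_\ell\ge1$.
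H\"older's inequality for the eigenvalues gives
\begin{equation}\label{eq:holder}
\tau_{\ell-1}\le V^{1/\ell}\tau_\ell^{1-1/\ell}\le V^{1/\ell}\tau_\ell .
\end{equation}
Choose a closed walk $(v_0,e^1,v_1,\dots,e^{2\ell},v_{2\ell}=v_0)$ with probability equal to its weight divided by $\tau_\ell$.
This distribution is invariant under rotation and reversal.

Let $P(v)$ be $A$ or $B$ according to the side of $v$.
Call step $t$ \emph{bad} if, for some $i\notin P(v_{t-1})$, the variable $e^t(i)$ occurs in one of $e^{t-1},\dots,e^{t-\ell}$.
We bound the probability that step $\ell+1$ is bad.
Fix the first $\ell$ steps, leading from $u$ to $v$.
They contain at most $d\ell$ variables.
By Lemma~\ref{lem:regular}, the set $X$ of edges at $v$ that would make the next step bad has size at most $\beta\deg v$, where $\beta=4d^2\ell/\Delta$.
By the Cauchy--Schwarz inequality, the total weight of the bad ways to complete the walk is
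\[
\sum_{e=vv'\in X}\frac{M^{\ell-1}(v',u)}{\sqrt{\deg v\deg v'}}\le\sqrt\beta\,Y(u,v),
\qquad\text{where}\quad
Y(u,v)^2=\sum_{e=vv'}\frac{M^{\ell-1}(v',u)^2}{\deg v'} .
\]
The last sum is over all edges at $v$, so $\sum_{u,v}Y(u,v)^2=\tau_{\ell-1}$.
Also $\sum_{u,v}M^\ell(u,v)^2=\tau_\ell$.
By Cauchy--Schwarz again and~(\ref{eq:holder}), step $\ell+1$ is bad with probability at most
\[
\frac{\sqrt\beta}{\tau_\ell}\sum_{u,v}M^\ell(u,v)Y(u,v)\le\sqrt{\frac{\beta\tau_{\ell-1}}{\tau_\ell}}\le\sqrt{\beta V^{1/\ell}}<\frac1{4\ell}.
\]
Hence there is a closed walk that has no bad step in either direction.

Suppose that $e^t(i)=e^{t'}(i')$ in this walk, where $t\ne t'$.
After reversing the walk if necessary, $t'$ is one of $t-1,\dots,t-\ell$.
Since step $t$ is not bad, we have $i\in P(v_{t-1})$, and $e^{t-1}(i)=e^t(i)$ is a prescribed agreement.
Repeating the argument, we reach $e^{t'}(i)=e^t(i)$ through prescribed agreements.
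The entries of $e^{t'}$ are distinct, so $i=i'$.
Finally, if $e^t=e^{t'}$, the same argument gives $P(v_{t-1})=[d]$.
This is impossible because every class has at least two members.
Thus a rotation of the walk is an $(A,B)$-cycle.
\end{proof}

\subsection{Existence of Short Checks}

\begin{proposition}\label{prop:check}
For all $2\le k\le d$ and $\epsilon>0$, there are constants $L$ and $c_0$ such that the following holds.
If $g:\bin^d\to\R$ has a nonzero Fourier coefficient of degree at most $k$, and $|E|\ge c_0r^{k/2+\epsilon}$, then some $j\in E$ has a check of length at most $L$ with indices in $E$.
\end{proposition}
\begin{proof}
If $e_j=e_{j'}$ for some $j\ne j'$, then $(j')$ is a check for $j$, since $\Exp[g^2]>0$.
So we may regard $E$ as a set of distinct tuples.
Let $\hat g(S)\ne0$ with $|S|\le k$, and put $b=\lfloor k/2\rfloor$.
Let $\Gamma=cr^{\epsilon/2}\ge1$, where $c$ is large enough for Lemma~\ref{lem:cycle} to hold with $\epsilon/2$ for all tuple lengths up to $2d$.
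We take $c_0$ sufficiently large in terms of $c$ and $d$.

If $|S|\le2b$, write $S=A_0\cup B_0$ with $|A_0|,|B_0|\le b$.
There are at most $r^b\le|E|/\Gamma$ classes of each kind.
Lemmas~\ref{lem:cycle} and~\ref{lem:positive} give a cycle in which $(e^2,\dots,e^{2\ell})$ is a check for $e^1$.

Otherwise $|S|=k=2b+1$ and $b\ge1$.
Partition $S$ into $A_0$, $B_0$, and $\{i_0\}$, with $|A_0|=|B_0|=b$.
Color the variables at random with $d$ colors, and keep the tuples whose $i$-th entry has color $i$ for all $i$.
For some coloring, the resulting set $E_0$ has size at least $d^{-d}|E|$.

Suppose that at least a quarter of $E_0$ lies in $(A_0\cup\{i_0\})$-classes of size at least $\Gamma$.
Then Lemma~\ref{lem:cycle} applies to the union of these classes, with the sets $A_0\cup\{i_0\}$ and $B_0$, and we conclude as before.
The same holds with $A_0$ and $B_0$ exchanged.
In the remaining case, at least half of the tuples of $E_0$ lie in classes of size less than $\Gamma$ of both kinds.
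A greedy choice gives $E_1\subseteq E_0$ with $|E_1|\ge|E_0|/(4\Gamma)$ such that
\begin{equation}\label{eq:injective}
\text{no two tuples of $E_1$ agree on $A_0\cup\{i_0\}$, and no two agree on $B_0\cup\{i_0\}$.}
\end{equation}

Since $|E_1|\ge2r$, at least $|E_1|^2/(2r)$ ordered pairs of distinct tuples of $E_1$ agree on $\{i_0\}$.
Hence there is a set $I\ni i_0$ such that at least $|E_1|^2/(2^{d+1}r)\ge\Gamma r^{2b}$ of these pairs agree in exactly the coordinates of $I$.
By the coloring, each such pair $(e,e')$ can be written as a tuple of $2d-|I|$ distinct variables.
This tuple has one copy of each coordinate in $I$ and two copies of each other coordinate.
Let $\tilde g$ be the function on these coordinates given by $g(x_e)g(x_{e'})$.
Its Fourier coefficient on the union of the two copies of $S\setminus I$ is
\[
\Exp_{y_I}\Big[\Exp\big[g(y)\chi_{S\setminus I}(y)\mid y_I\big]^2\Big]\ge\hat g(S)^2>0 .
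\]
Let $\tilde A_0$ and $\tilde B_0$ consist of all copies of the coordinates in $A_0$ and in $B_0$, respectively.
Together they contain both copies of $S\setminus I$, and each defines at most $r^{2b}$ classes.
Lemmas~\ref{lem:cycle} and~\ref{lem:positive} give an $(\tilde A,\tilde B)$-cycle of pairs, with $\tilde A\supseteq\tilde A_0$ and $\tilde B\supseteq\tilde B_0$, over which the product of $\tilde g$ has positive expectation.

By~(\ref{eq:injective}), a pair is determined by its entries in $\tilde A_0\cup\{i_0\}$, and also by those in $\tilde B_0\cup\{i_0\}$.
Consecutive pairs of the cycle are distinct, so $i_0\notin\tilde A\cup\tilde B$.
Thus, if $(e,e')$ is the first pair, the variable $e(i_0)$ occurs in no other pair.
In particular, $e$ occurs exactly once among the tuples that make up the pairs.
The other tuples form a check for $e$.
\end{proof}

\section{Predicting Local Errors}\label{sec:predict}

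From now on, $d\ge4$ and $k=\lceil2(d-1)/3\rceil$.
Then $s_d=k/2$ and
\begin{equation}\label{eq:balance}
\max\{1,\,d-k-1\}\le s_d .
\end{equation}

We describe the idea before giving the proof.
We would like to use correlations where they exist, and linear algebra elsewhere.
These two tools do not combine directly.
Correlations usually give approximate answers, and a small fraction of wrong answers turns a linear system into an instance of parity with noise.
Moreover, the seed is no longer uniform once we condition on what has been learned.

To avoid both problems, we never try to recover the seed.
For each output $j$, we keep a partition of $\bin^d$, chosen independently of $x$, and we compute the cell that contains $x_{e_j}$.
If the predicate has a low-degree correlation inside some cell, then many disjoint checks let us compute a new function of $x_{e_j}$ exactly, and the partition is refined.
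When no such correlation is left, we show that the predicate is described on each cell by a low-degree equation modulo a small integer.
The cells need not be subcubes, and the modulus need not be two.

\subsection{Exact Estimation from Checks}

\begin{lemma}\label{lem:estimate}
Let $g:\bin^d\to\Z$ satisfy $|g|\le2^d$ and have a nonzero Fourier coefficient of degree at most $k$.
Let $E\subseteq[n]$, and let $\lambda\ge1$ be an integer.
Given $g$, the tuples $(e_j)_{j\in E}$, and a set $R\subseteq E$, one can deterministically compute a set $E'\subseteq E$ and, for each $j\in E'$, a function $h_j:\bin^d\to\R$ and an estimator, such that the following hold.
\begin{enumerate}
\item $\Exp_y[g(y)h_j(y)]\ne0$ for every $j\in E'$.
\item For every $R$ and $j\in E'$, the estimator computes $h_j(x_{e_j})$ from the values $(g(x_{e_i}))_{i\in R}$, except with probability $2^{-\lambda}$ over $x\sim U_r$.
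\item If $R$ is $p$-random, then $|E\setminus E'|=O(r^{k/2+\epsilon}\lambda^{d+1}/p)$, except with probability $2^{-\lambda}$.
\end{enumerate}
All computations take time polynomial in $n$ and $\lambda$.
\end{lemma}
\begin{proof}
Let $L$ and $c_0$ be as in Proposition~\ref{prop:check}.
All checks in this proof have length at most $L$.
For a check $C=(j_1,\dots,j_l)$ for $j$, put
\[
X_C=g(x_{e_{j_1}})\cdots g(x_{e_{j_l}}),\qquad h_C(y)=\Exp[X_C\mid x_{e_j}=y].
\]
Then $\Exp_y[g(y)h_C(y)]\ne0$ and $|X_C|\le2^{dL}$.
The values of $h_C$ are integer multiples of $2^{-dL}$.
Hence the number of possible functions $h_C$ is at most a constant $\kappa$.
Let $t=2^{4dL+4}\lambda$.

For each $j\in E$, greedily collect checks for $j$ with indices in $R$ and with pairwise disjoint sets of outer variables.
Each check is found by exhaustive search, and a check without outer variables may be repeated.
Put $j$ in $E'$ if $\kappa t$ checks are collected.
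In that case, $t$ of them have the same function $h_C$, which we take as $h_j$.
This gives the first property.

The estimator averages $X_C$ over these $t$ checks and rounds to the nearest multiple of $2^{-dL}$.
Given $x_{e_j}$, the $t$ values are independent and have mean $h_j(x_{e_j})$.
By Hoeffding's inequality, the estimator fails with probability at most $2\exp(-t/2^{4dL+3})\le2^{-\lambda}$.
This gives the second property.

For the third, let $w=\kappa tdL=O(\lambda)$.
Say that $R$ \emph{supports} $j$ if, for every set $W$ of at most $w$ variables outside $e_j$, some check for $j$ with indices in $R$ has no outer variable in $W$.
This relation is monotone, and the greedy search succeeds whenever $R\setminus\{j\}$ supports $j$.

Fix any $R$, and let $R_0$ be the set of $j\in R$ not supported by $R\setminus\{j\}$.
For each $j\in R_0$, fix a set $W_j$ that witnesses this.
Let $U\subseteq[r]$ be $1/(w+1)$-random, and \emph{keep} $j\in R_0$ if $U$ contains every variable of $e_j$ and no variable of $W_j$.
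Each $j$ is kept with probability at least $(w+1)^{-d}/3$.
No kept $j$ has a check consisting of kept indices, since the variables of such a check would lie in $U$ and so avoid $W_j$.
By Proposition~\ref{prop:check}, fewer than $c_0r^{k/2+\epsilon}$ indices are kept, for every $U$.
Therefore $|R_0|\le3c_0(w+1)^dr^{k/2+\epsilon}$, and Lemma~\ref{lem:sampling} applies.
\end{proof}

\subsection{Stable Cells}

For a predicate $f:\bin^d\to\bin$ and a nonempty set $\alpha\subseteq\bin^d$, define
\[
g_{f,\alpha}(y)=\begin{cases}|\alpha|\,f(y)-|\alpha\cap f^{-1}(1)| & \text{if } y\in\alpha,\\ 0&\text{otherwise.}\end{cases}
\]
This function is integer-valued, is bounded by $2^d$ in absolute value, and sums to zero over $\alpha$.
We call $\alpha$ \emph{stable for $f$} if all Fourier coefficients of $g_{f,\alpha}$ of degree at most $k$ vanish.
Singletons are stable.
The next lemma extends Siegenthaler's argument~\cite{Sie84} to an arbitrary subset of the cube.

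\begin{lemma}\label{lem:stable}
Let $Q=(2^d)!$.
If $\alpha$ is stable for $f$, then there are a bit $\sigma$ and a multilinear polynomial $P$ over $\Z_Q$ of degree at most $s_d$ such that
\[
f(y)=\sigma\iff P(y)=0\qquad\text{for all }y\in\alpha .
\]
\end{lemma}
\begin{proof}
If $f$ is constant on $\alpha$, let $\sigma$ be its value and take $P=0$.
Otherwise, a positive multiple $g$ of $g_{f,\alpha}$ equals $u$ on $\alpha\cap f^{-1}(1)$ and $-v$ on $\alpha\cap f^{-1}(0)$, where $u,v\le2^d$ are coprime positive integers.
Let $P_0=g\cdot\chi_{[d]}$.
Multiplication by $\chi_{[d]}$ replaces each set in the Fourier expansion by its complement.
So $P_0$ has degree at most $d-k-1$ as a real multilinear polynomial in $y_1,\dots,y_d$.
It takes integer values on $\bin^d$, and hence has integer coefficients by M\"obius inversion.

If $u>1$, then for $y\in\alpha$ we have $P_0(y)\equiv0\pmod u$ exactly when $f(y)=1$.
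If $v>1$, then $P_0(y)\equiv0\pmod v$ exactly when $f(y)=0$.
If $u=v=1$, then $g=2f-1$ on $\alpha$.
Since $\chi_{[d]}(y)\equiv1+2\sum_iy_i\pmod4$, we obtain
\[
P_0(y)+1+2\sum_{i=1}^dy_i\equiv2f(y)\pmod4\qquad\text{for }y\in\alpha,
\]
and the left side vanishes modulo $4$ exactly when $f(y)=0$.

In each case we have a suitable polynomial modulo a divisor $q$ of $Q$.
Its degree is at most $s_d$ by~(\ref{eq:balance}).
Multiplying it by $Q/q$ gives $P$.
\end{proof}

\subsection{The Predictor}

We can now prove the prediction theorem.
Let $J=2^d$.

\begin{theorem}\label{thm:predict}
For all constants $d\ge4$ and $\epsilon>0$, there is a deterministic algorithm $\Pred$ with the following property.
Let $F:\bin^r\to\bin^n$ be $d$-local, let $p\in(0,1]$, and let $\lambda\ge\log n$ be an integer.
Let $x\sim U_r$ and the $p$-random sets $R_1,\dots,R_J\subseteq[n]$ be independent.
Given $F$, $\lambda$, the sets $R_t$, and the bits of $z=F(x)$ in these sets, $\Pred$ runs in time polynomial in $n$ and $\lambda$.
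Except with probability $2^{-\lambda}$, it outputs a string that differs from $z$ in
\[
O\big(r^{s_d+\epsilon}\lambda^{d+1}/p\big)
\]
positions.
\end{theorem}
\begin{proof}
We use Lemmas~\ref{lem:sampling} and~\ref{lem:estimate} with the parameter $\lambda'=2\lambda+d+1$.
The algorithm maintains a set of \emph{active} outputs.
For each active $j$, it holds a partition $\Pi_j$ of $\bin^d$ and a cell $\alpha_j\in\Pi_j$, which is meant to contain $x_{e_j}$.

\medskip
\noindent\textsc{Predict}:
\begin{enumerate}
\item Make every output active, with $\Pi_j=\{\bin^d\}$ and $\alpha_j=\bin^d$.
\item For $t=1,\dots,J-1$, group the active outputs by the pair $(f_j,\Pi_j)$.
For each group $E$, with pair $(f,\Pi)$, such that $\Pi$ has a cell that is not stable for $f$, let $\alpha$ be the first such cell and do the following.
\begin{enumerate}
\item Put $g=g_{f,\alpha}$.
For $i\in R_t\cap E$, compute $g(x_{e_i})$ from $\alpha_i$ and $z_i$.
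\item Apply Lemma~\ref{lem:estimate} to $g$, $E$, and $R_t\cap E$.
Make the outputs in $E\setminus E'$ inactive.
\item For $j\in E'$, refine $\Pi_j$ by the level sets of $h_j$.
Replace $\alpha_j$ by its part on which $h_j$ takes the estimated value.
If this part is empty, stop and output $0^n$.
\end{enumerate}
\item For each active $j$, apply Lemma~\ref{lem:stable} to $f_j$ and $\alpha_j$.
Substituting the variables of $e_j$ gives a bit $\sigma_j$ and a polynomial $P_j\in\Z_Q[X_1,\dots,X_r]$.
Let $\mathcal G$ be the additive group generated by the $P_i$ for which $i\in R_J$ is active and $z_i=\sigma_i$.
\item For active $j$, predict $\sigma_j$ if $P_j\in\mathcal G$, and $1-\sigma_j$ otherwise.
For inactive $j$, predict $0$.
\end{enumerate}

First, we check that Step~3 is well defined.
In Step~2, the function $g$ is supported on $\alpha$ and sums to zero there, while $\Exp[gh_j]\ne0$.
So $h_j$ is not constant on $\alpha$, and the refinement increases the number of cells.
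A partition has at most $J$ cells, and singletons are stable.
Hence all cells of all active outputs are stable after $J-1$ rounds.

Next, we analyze Step~2.
The groups at the start of round $t$ are determined by $F$ and $R_1,\dots,R_{t-1}$.
Thus $R_t\cap E$ is a $p$-random subset of each group $E$.
The estimators of round $t$ are determined by $F$ and $R_1,\dots,R_t$, and so they are independent of $x$.
There are at most $n$ groups and $n$ estimators in a round.
By Lemma~\ref{lem:estimate} and a union bound, the following two statements hold except with probability $2n(J-1)2^{-\lambda'}$.
Every group loses $O(r^{s_d+\epsilon}\lambda^{d+1}/p)$ outputs, and every estimator is correct when run on the true values $g(x_{e_i})$.
By induction on $t$, the algorithm then uses the true values, and $x_{e_j}\in\alpha_j$ for all active $j$.
The number of possible pairs $(f,\Pi)$ is a constant.
Hence $O(r^{s_d+\epsilon}\lambda^{d+1}/p)$ outputs become inactive in total.

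Finally, fix $x$ and $R_1,\dots,R_{J-1}$ for which these statements hold.
For every active $j$, we have $z_j=\sigma_j$ if and only if $P_j(x)=0$.
Every member of $\mathcal G$ vanishes at $x$.
So the prediction is correct for all active $j$ with $z_j\ne\sigma_j$.

Let $E^*$ be the set of active $j$ with $z_j=\sigma_j$.
Say that $R\subseteq E^*$ supports $j$ if $P_j$ lies in the group generated by $\{P_i:i\in R\}$.
All these polynomials belong to the group of multilinear polynomials over $\Z_Q$ of degree at most $s_d$, which has order $2^{O(r^{s_d})}$.
If we add, one at a time, the elements $j\in R$ that are not supported by $R\setminus\{j\}$, then each of them at least doubles the generated group.
So there are $O(r^{s_d})$ such elements.
By Lemma~\ref{lem:sampling}, the prediction is correct for all but $O(r^{s_d}\lambda/p)$ members of $E^*$, except with probability $2^{-\lambda'}$ over $R_J$.

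The total failure probability is at most $2nJ2^{-\lambda'}\le2^{-\lambda}$.
Testing $P_j\in\mathcal G$ amounts to solving a linear system over $\Z_Q$ of polynomial size.
Hence the algorithm runs in polynomial time.
\end{proof}

\section{Correcting Local Errors}\label{sec:code}

The code applies BCH checks to random subsets of geometrically increasing density.
Once the error is known on the sparse subsets, the predictor guesses it well enough for the BCH checks to reveal it on subsets of twice the density.

\begin{theorem}\label{thm:main}
Fix constants $d\ge4$ and $\epsilon>0$.
For all $1\le m\le n$ and every integer $\lambda\ge\log n$, there is a random binary parity-check matrix $H$ with $n$ columns and
\[
O\big(m^{s_d+\epsilon}\lambda^{d+1}\log^2n\big)
\]
rows, and a deterministic algorithm $\Rec$, such that for every $d$-local $F:\bin^r\to\bin^n$ with $\Ent(F(U_r))\le m$,
\[
\Pr_{H,\;z\sim F(U_r)}\big[\Rec(F,H,zH^T)\ne z\big]\le2^{-\lambda}.
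\]
The distribution of $H$ does not depend on $F$.
Sampling $H$ and running $\Rec$ take time polynomial in $n$ and $\lambda$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:entropy}, we may assume that $r=O(m)$.
We use $\Pred$ with the parameter $4\lambda$.
Choose an integer $K=O(m^{s_d+\epsilon}\lambda^{d+1})$ such that $K\ge2$, $J\exp(-K/6)\le2^{-4\lambda}$, and the bound of Theorem~\ref{thm:predict} is at most $K/(4p)$.

Let $\nu=\lceil\log n\rceil$.
For $0\le i\le\nu$ and $t\in[J]$, choose independent $2^{-i}$-random sets $R_{i,t}\subseteq[n]$.
Let $H_{i,t}$ be the BCH matrix $H_K$ with the columns outside $R_{i,t}$ replaced by zero.
The matrix $H$ consists of the rows of all $H_{i,t}$, and its description includes the sets.
It has $O(K\log^2n)$ rows.

\medskip
\noindent\textsc{Recover}: Set $u^{(\nu)}=0^n$. For $i=\nu,\nu-1,\dots,0$, do the following.
\begin{enumerate}
\item For each $t$, apply BCH decoding to $zH_{i,t}^T+u^{(i)}H_{i,t}^T$.
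This gives the bits of $z$ in $R_{i,t}$, provided that $u^{(i)}$ and $z$ differ in at most $K$ positions of $R_{i,t}$.
\item If $i>0$, let $u^{(i-1)}$ be the output of $\Pred$ on these sets and bits.
If $i=0$, output the bits found for $R_{0,1}=[n]$.
\end{enumerate}

For the analysis, define each $u^{(i-1)}$ by running $\Pred$ on the true bits of $z$.
The algorithm computes these strings as long as Step~1 succeeds.
The string $u^{(\nu)}$ is at distance at most $n\le2^\nu K/2$ from $z$.
For $i<\nu$, Theorem~\ref{thm:predict} with $p=2^{-(i+1)}$ shows that $u^{(i)}$ is at distance at most $2^iK/2$ from $z$, except with probability $2^{-4\lambda}$.

The sets $R_{i,t}$ are independent of $z$ and $u^{(i)}$.
When the distance bound holds, each of them contains at most $K/2$ differences in expectation.
By the Chernoff bound, it contains more than $K$ with probability at most $\exp(-K/6)$.
Hence the failure probability is at most $2(\nu+1)2^{-4\lambda}\le2^{-\lambda}$.
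\end{proof}

\begin{corollary}\label{cor:rate}
For all constants $d\ge4$ and $0<\epsilon<1/s_d$, there is $\gamma>0$ such that, for all sufficiently large $n$, every $d$-local error over $\bin^n$ of entropy at most $n^{1/s_d-\epsilon}$ is corrected with error probability $2^{-n^\gamma}$ by an efficient linear code of rate at least $1-n^{-\gamma}$.
The construction of Theorem~\ref{thm:main} yields such a code with probability at least $1-2^{-n^\gamma}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $\epsilon/2$ in place of $\epsilon$, so that $m^{s_d+\epsilon/2}\le n^{1-\epsilon/2}$.
Take $\lambda=2\lceil n^\gamma\rceil$ for a sufficiently small $\gamma$, and use Markov's inequality over the choice of $H$.
\end{proof}

The map $z\mapsto zH^T$ compresses $Z$, and $\Rec$ decompresses it.
This limits the entropy that a local distribution can appear to have.

\begin{corollary}\label{cor:pseudo}
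Fix $d\ge4$ and $\epsilon>0$, and let $Z$ be $d$-local with entropy at most $m$.
There is a polynomial-size test such that every distribution $Y$ that the test distinguishes from $Z$ with advantage at most $\delta$ satisfies
\[
\Ent(Y)\le O(m^{s_d+\epsilon}\log^{d+3}n)+\delta n .
\]
\end{corollary}
\begin{proof}
Take $\lambda=\lceil\log n\rceil$, and fix a matrix $H$, with $N$ rows, for which $\Rec$ fails with probability at most $1/n$.
The test accepts $y$ if $\Rec(F,H,yH^T)=y$.
It accepts at most $2^N$ strings, and it rejects $Y$ with probability at most $\delta+1/n$.
Thus $\Ent(Y)\le1+N+(\delta+1/n)n$.
\end{proof}

\section{Pseudorandom Local Errors}\label{sec:negative}

The exponent $s_4=1$ is optimal without any assumption.
Indeed, the error that consists of $m$ fair bits followed by zeros is $1$-local, and correcting it with error probability $1/2$ needs redundancy at least $m-1$.
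The other limitations are conditional.

We call a family of distributions \emph{pseudorandom} if every polynomial-size circuit family distinguishes it from uniform with advantage $o(1)$.
We call it \emph{uncorrectable} if every code with at least two messages and a polynomial-size decoder has error probability at least $1/2-o(1)$.
As observed in~\cite{Yas15}, pseudorandom errors are uncorrectable.
To see this, fix two messages.
Under a uniform error, one of them is decoded correctly with probability at most $1/2$, and a pseudorandom error changes this probability by $o(1)$.

The first assumption concerns the predicate introduced in~\cite{MST06}.
Evidence for it with a random wiring is given in~\cite{OW14}.

\begin{assumption}[XOR-AND]\label{as:xorand}
For every $\delta\in(0,1/2)$, there is a family of functions with $r$ inputs and $\lfloor r^{3/2-\delta}\rfloor$ outputs, each output applying the predicate $y_1+y_2+y_3+y_4y_5\bmod2$ to five inputs, whose value on $U_r$ is pseudorandom.
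\end{assumption}

\begin{proposition}\label{prop:xorand}
Under Assumption~\ref{as:xorand}, for every $\epsilon>0$ there is an uncorrectable family of $5$-local errors of entropy at most $n^{2/3+\epsilon}$.
There is also an uncorrectable family of $4$-local errors of entropy at most $(1/2+o(1))n$.
\end{proposition}
\begin{proof}
For the first statement, take the generator of the assumption with a sufficiently small $\delta$.
Its entropy is at most $r$.
For the second, we use a randomized encoding as in~\cite{AIK06}.
Replace each output by the pair $(y_1+y_2+y_3+\rho,\ y_4y_5+\rho)$, where $\rho$ is a fresh fair bit.
This is a uniform pair of bits whose sum is the original output, so pseudorandomness is preserved.
The new function is $4$-local.
If it has $n$ outputs, then it has $n/2+r=(1/2+o(1))n$ inputs.
\end{proof}

The first statement matches Corollary~\ref{cor:rate} for $d=5$.
The second shows that, under the same assumption, the information-theoretic rate $1-m/n$ is not always efficiently achievable for $d=4$.

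The next assumption is of the type introduced in~\cite{Ale03,ABW10}.

\begin{assumption}[Sparse parity with noise]\label{as:lpn}
For some constants $\delta,\delta'>0$, there is a family of binary matrices $M$ with $r$ columns, $n=\lfloor r^{1+\delta}\rfloor$ rows, and three ones in each row, such that $MU_r+\eta$ is pseudorandom.
Here the bits of $\eta$ are independent, and each equals $1$ with probability $r^{-\delta'}$.
\end{assumption}

\begin{proposition}\label{prop:biased}
Under Assumption~\ref{as:lpn}, there is an uncorrectable family of errors of entropy $n^{1-\Omega(1)}$ that are $4$-local functions of independent biased bits.
\end{proposition}
\begin{proof}
Each bit of $MU_r+\eta$ reads three fair bits and one bit of $\eta$.
The entropy is at most $r+O(nr^{-\delta'}\log r)$.
\end{proof}

\section{Conclusions}

We have shown that constant locality and polynomially small entropy are enough for efficient error correction, with no bound on the number of errors and no condition on the wiring of the sampler.
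Entropy $n^{1/s_d-\epsilon}$ suffices at locality $d$.
The exponent is optimal for $d\le4$, and for $d=5$ under Assumption~\ref{as:xorand}.
Two questions remain open.

\paragraph{Larger locality.}
We have not proved that $s_d$ is optimal for $d\ge6$.
The candidate generators of~\cite{AL18} suggest that the exponent must grow linearly with $d$.
Whether the constant $1/3$ is right is related to the existence of predicates that combine high resilience with high algebraic immunity~\cite{DMR23}.

\paragraph{Linear entropy.}
Our decoder loses a factor $m^\epsilon\cdot\mathrm{polylog}\,n$, because it uses checks of constant length and needs all its estimates to be exact.
We do not know whether there is a constant $\delta>0$ such that every $4$-local error of entropy $\delta n$ can be corrected efficiently at a positive rate.

\end{document}
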